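\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{The Relay Pool: Immunity to Block Withholding in Synchronous Open Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A member of an open mining pool can collect its pay while discarding the blocks it finds. Eyal showed that pools profit by doing this to one another. Known defenses change the proof of work, spend mining power on audits, or give up part of the steady income for which miners join a pool.

We construct an open pool that is immune to the attack, with no change to the puzzle and no fees, deposits or verified identities. Our model is synchronous, with a trusted manager who can reissue work unrecognizably, and with proofs that do not expire. Before publishing a block, the manager has up to $K-1$ random members find it again, on an accelerating random schedule. Whatever a coalition of any size does, every honest member earns its solo revenue in expectation, up to a relative error of $O(K\log^2 K/T)$ over $T$ steps of fixed membership.

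If an $\varepsilon$ fraction of the pool misbehaves, then for small miners and large $T$ the variance of income is at most $1/K+\varepsilon\ln(1/\varepsilon)/(1-\varepsilon)$ times that of solo mining. Among pools that pay nothing to coalitions that deliver nothing, both the dependence on $\varepsilon$ and the publication delay are optimal up to logarithmic factors. When proofs can expire, as in Bitcoin, the delay has a cost and immunity is approximate. We bound the resulting loss.
\end{abstract}

\section{Introduction}

Bitcoin~\cite{nakamoto} pays its miners in large and rare amounts. Miners therefore join pools, which divide the rewards among their members. A pool measures effort by partial proofs of work, but earns only from full ones. A member who submits the former and discards the latter performs \emph{block withholding}~\cite{rosenfeld}.

Eyal~\cite{eyal} showed that a pool gains by infiltrating its rivals in this way, and that mutual attack can leave all the attacking pools worse off. This is the miner's dilemma. He also explained why the victim cannot simply expel the attacker. The attacker can split into many identities, each so small that its failure to find a block proves nothing. He suggested that miners may eventually have to retreat to closed pools of people they trust.

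Can an open pool protect its members on its own? The prevailing view has been that every reward system is vulnerable and that a cure requires new consensus rules~\cite{luke}. The standard defense that a pool can adopt alone is a bonus for the finder of a block~\cite{bagsakurai,chen}. A large enough bonus makes the attack unprofitable. But honest members still lose when they are attacked, unless the bonus is the whole reward, and that is solo mining.

We show that an open pool can remove the loss while keeping the variance low. We work in a version of Eyal's model, given in Section~\ref{sec:model}, in which the manager may hand out a proof it already knows as if it were new work. Time is synchronous, the manager is trusted, and proofs do not expire.

Section~\ref{sec:relay} presents the \emph{relay pool}. When a member reports a block, the manager passes the same work to random members, one at a time. It stops when one of them fails to report the block or when $K$ reports have arrived, and it divides the reward equally among the reports. A coalition that sees a block for the first time cannot tell whether it is new. If it stays silent, the relay ends before any of its other identities is paid.

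The difficulty is that the coalition recognizes the block when it comes around again. It can then end the relay whenever the timing suggests that its share is high. Our main idea is a schedule that makes this information worthless: after $k$ reports, the next test occurs in each step with probability $k/K$.

Section~\ref{sec:revenue} proves that with this schedule every coalition is paid for the blocks it delivers, up to a term that does not grow with time. It also bounds the variance and revisits the pool game. Section~\ref{sec:lower} gives lower bounds. Section~\ref{sec:discussion} treats expiring proofs and the obstacles to deployment.

Within this model, we contribute the following.
\begin{enumerate}
\item An open pool in which no coalition, of any size and with any reporting strategy, changes the long-run expected revenue of an honest member (Theorem~\ref{thm:immune}).
\item A bound of $1/K+\varepsilon\ln(1/\varepsilon)/(1-\varepsilon)$ on the relative variance of small miners in long epochs. The manager need not know the misbehaving fraction $\varepsilon$ (Theorem~\ref{thm:risk}).
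\item Among relay pools, not attacking is a dominant strategy of Eyal's pool game (Corollary~\ref{cor:game}).
\item A pool that pays nothing to coalitions that deliver nothing can be forced to relative variance $\varepsilon/2$. If it treats each block separately, the bound is $\varepsilon\ln(1/\varepsilon)/(1-\varepsilon)$, which we attain as $K\to\infty$ (Theorem~\ref{thm:lower}).
\item Any pool with that payment property must hold blocks for $K$ steps on average to reduce variance by a factor of $K$. This is tight (Theorem~\ref{thm:delay} and Proposition~\ref{prop:even}).
\end{enumerate}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:conclusion} concludes.

\section{Model and Standard Operation}\label{sec:model}

As in~\cite{eyal}, time advances in steps, proofs arrive with a Poisson distribution, messages are instantaneous, and there are no forks. We add one capability for the manager and allow more general attackers.

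\subsection{Model}

We consider an \emph{epoch} of steps $[T]=\{1,\dots,T\}$. The pool has $n$ miners of equal power, fixed for the epoch. Anyone may register for an epoch, under any number of identities.

In each step the manager sends every miner a task. The miner reports proofs from this task before the next step begins, and later reports are ignored. The numbers of new full proofs in the tasks are independent Poisson variables with mean $\mu/n$. We identify a proof with a label, drawn independently from a fixed distribution without atoms. Partial proofs are omitted: our pool does not use them, and the attackers in our lower bounds can submit them honestly.

The manager may also \emph{plant} previously reported proofs in any tasks. A miner learns only the set of labels in its task, and is not told which were planted. Section~\ref{sec:deploy} explains how planting corresponds to reissuing work.

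A miner \emph{delivers} a proof when it reports a new one. Each delivered proof is worth~1, whenever it is published. The manager follows its protocol, publishes all delivered proofs by the end of the epoch, and distributes all the revenue. Payments are nonnegative, so there are no fines or deposits.

Let $D_i$ be the number of proofs that miner $i$ delivers and $P_i$ its total payment. For a set of miners $S$, the corresponding sums are $D_S$ and $P_S$.

\subsection{Attackers}

One adversary controls a set $A$ of $\beta n$ \emph{attackers}, with $0\le\beta<1$. It knows the protocol and the time, sees all the attackers' tasks, and remembers everything. Once a proof is published, it may see that proof's entire history. Otherwise it does not see the manager's coins or the other miners' messages. It decides which proofs to report by an arbitrary randomized strategy.

The other miners are \emph{honest}. To allow for faults, honest miner $i$ reports each proof in its task independently with probability $q_i>0$. It is \emph{reliable} if $q_i=1$. Put
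\[
h=\frac1n\sum_{i\notin A}q_i ,\qquad \varepsilon=1-h .
\]
Then $\beta+h\le1$, and $\varepsilon=\beta$ when the honest miners are reliable. For honest $i$ we have $\E D_i=T\mu q_i/n$, which is its expected revenue when mining solo.

\subsection{Immunity and Risk}

\begin{definition}[Immunity]
A pool is \emph{immune} if there is a constant $c$, depending only on its protocol, such that for every adversary:
\begin{itemize}
\item[(I1)] $|\E P_i-\E D_i|\le (c/T)\,\E D_i$ for every honest $i$;
\item[(I2)] if $\E D_A=0$, then $\E P_A=0$.
\end{itemize}
\end{definition}

\begin{definition}[Risk]
The \emph{risk} of a pool against an adversary is
\[
v=\sum_{i\notin A}\E P_i^2\Big/\sum_{i\notin A}\E D_i .
\]
\end{definition}

We are interested in small miners, meaning $n\to\infty$ with $\mu$ and $T$ fixed. The squared means are then negligible, and $v$ is the ratio of the honest miners' total variance in the pool to their total variance when mining solo.

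A standard pool gives a fraction $b$ of each reward to the finder and divides the rest equally. Its risk tends to $b^2$. If the attackers report nothing, reliable honest miners lose a fraction $(1-b)\beta$ of their revenue. Such a pool is immune only when $b=1$.

\section{The Relay Pool}\label{sec:relay}

\subsection{The Protocol}

Fix an integer $K\ge2$. For every delivered proof the manager runs an independent \emph{relay}, shown in Algorithm~\ref{alg:relay}. Relays may overlap in time.

\begin{algorithm}[t]
\caption{Relay for a proof $z$ delivered by miner $s_1$ at step $t_1$.}
\label{alg:relay}
\DontPrintSemicolon
draw independent $g_1,\dots,g_{K-1}$, where $g_k$ is geometric on $\{1,2,\dots\}$ with mean $K/k$\;
$t_{k+1}\gets t_k+g_k$ for $k=1,\dots,K-1$\;
$k\gets1$\;
\While{$k<K$ and $t_{k+1}\le T$}{
  choose a miner $s_{k+1}$ uniformly at random\;
  plant $z$ in its task at step $t_{k+1}$\;
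  \lIf{it does not report $z$}{exit the loop}
  $k\gets k+1$\;
}
at the end of step $\min(t_K,T)$, publish $z$ and pay $1/k$ to each of $s_1,\dots,s_k$\;
\end{algorithm}

A relay \emph{reaches} $k$ if $t_k\le T$ and $s_1,\dots,s_k$ all report. We call these miners its first $k$ \emph{holders}. A miner chosen twice counts twice.

Let $H_k=1+1/2+\dots+1/k$. The mean of $t_k-t_1$ is $KH_{k-1}$. Counting the step of discovery, a proof is thus held for at most
\[
L=1+KH_{K-1}
\]
steps on average. We also write $\eta=KH_K^2/T$.

\subsection{Why the Schedule Matters}

Take $K=3$ and reliable honest miners, and write \textsf{A} and \textsf{H} for attacking and honest holders. The adversary sees a proof for the second time and considers staying silent. In the order \textsf{AAH}, this raises its share from $2/3$ to~$1$. In the orders \textsf{AHA} and \textsf{HAA}, it lowers its share from $2/3$ to $1/2$. In the order \textsf{AAA} it changes nothing.

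Suppose the tests took place in consecutive steps. Two consecutive sightings would rule out \textsf{AHA} and leave \textsf{AAH} and \textsf{HAA} equally likely, so silence would pay. Under our schedule, away from the ends of the epoch, \textsf{AHA} and \textsf{HAA} together are exactly twice as likely as \textsf{AAH}, whatever gap the adversary observes. The gain and the loss cancel. We now prove that they cancel for every $K$ and every history.

\section{Revenue Under Attack}\label{sec:revenue}

For a set $C=\{t_1<\dots<t_k\}\subset\Z$ with $1\le k\le K$, let
\[
p(C)=\prod_{a=1}^{k-1}\frac aK\Bigl(1-\frac aK\Bigr)^{t_{a+1}-t_a-1}.
\]
This is the probability that a schedule starting at $t_1$ begins with $C$. It depends only on the \emph{shape} of $C$, that is, on $C$ up to translation. For each $k$ it is a probability distribution on shapes of size $k$.

\subsection{The Adversary's View}

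The adversary affects a relay only through the steps at which it sees the proof.

\begin{lemma}[View]\label{lem:view}
For every adversary there is a function $\rho$ from finite subsets of $\Z$ to $[0,1]$ with the following properties. First, $\rho(\emptyset)=1$, $\rho(B)=0$ unless $B\subseteq[T]$, and $\rho(B)\le\rho(\{\min B\})$ for $B\neq\emptyset$.

Second, let $B\subseteq C\subseteq[T]$ with $1\le|C|=k\le K$. Consider the relays that reach $k$, have $\{t_1,\dots,t_k\}=C$, and among these steps have attacking holders exactly in $B$. Their expected number is
\begin{equation}\label{eq:view}
\mu\,p(C)\,\beta^{|B|}h^{k-|B|}\rho(B).
\end{equation}
For each step in $C\setminus B$, those whose holder at that step is honest miner $i$ account for a fraction $q_i/(nh)$ of this expectation.
\end{lemma}

\begin{proof}
For $B\subseteq[T]$, define $\rho(B)$ by an experiment. Run the pool as usual and draw one extra independent label. At each step of $B$, add this label to the task of an independent, uniformly random attacker. The manager ignores the label. Let $\rho(B)$ be the probability that it is reported at every step of $B$. (If $A=\emptyset$, set $\rho(B)=0$ for $B\ne\emptyset$.) The experiments for $B$ and $\{\min B\}$ agree through step $\min B$, which gives the stated inequality.

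Now attach a \emph{script} to every new proof, delivered or not. The script lists its label, its whole schedule, the miners $s_1,\dots,s_K$, and coins that decide whether each of them reports if honest. The scripts form a Poisson process $\Pi$ with intensity $\mu$ for each value of $t_1\in[T]$. In a script, $s_1,\dots,s_K$ are independent and uniform. The execution is a function of $\Pi$ and the adversary's coins.

The Mecke equation~\cite[Theorem~4.1]{last} states that a Poisson process $\Pi$ with finite intensity measure $\Lambda$ satisfies
\[
\E\sum_{\omega\in\Pi}f(\omega,\Pi)=\int\E f(\omega,\Pi\cup\{\omega\})\,\Lambda(d\omega)
\]
for every measurable $f\ge0$. The expected number we seek is therefore $\mu$ times the probability that one independent script, added at step $\min C$, has the required properties.

With probability $p(C)\beta^{|B|}h^{k-|B|}$, the added script has the right schedule, has attackers at the steps of $B$, and has honest miners with successful coins at the steps of $C\setminus B$. Condition on this event. The added proof is not published before the end of step $\max C$, and the manager handles the other proofs without reference to it. Hence the adversary's view can be coupled with its view in the experiment, through step $\max B$ or its first failure to report the label, whichever is earlier. It thus reports throughout $B$ with probability $\rho(B)$.

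This view does not depend on which honest miners appear in the added script. Under the conditioning, each of them is $i$ with probability $q_i/(nh)$.
\end{proof}

\subsection{The Schedule}

The next lemma says that, whatever steps the adversary observes, the newest holder is as likely to be an attacker as a randomly chosen holder is.

\begin{lemma}[Schedule]\label{lem:schedule}
Let $B\subset\Z$ with $1\le|B|=j\le k\le K$. Then
\[
\sum_{\substack{C\supseteq B\\|C|=k}}p(C)\Bigl(\one[\max C\in B]-\frac jk\Bigr)=0,
\]
and the sum converges absolutely.
\end{lemma}

\begin{proof}
Draw an infinite sequence of independent uniform letters from $\{1,\dots,K\}$. Let $X_a$ be the position where letter $a$ first appears. For a set of letters $J$, put $Y_J=\{-X_a:a\in J\}$.

Let $|J|=j$. After the first letter of $J$ appears, the waits for the remaining letters of $J$ are independent and geometric, with success probabilities $(j-1)/K,\dots,1/K$. Negation reverses their order, so the shape of $Y_J$ has distribution $p$.

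Let $I=\{1,\dots,k\}$. The sum of $p(C)$ over the $k$-sets $C\supseteq B$ is the expected number of subsets of $Y_I$ that are translates of $B$. The $j$-subsets of $Y_I$ are the sets $Y_J$ with $J\subseteq I$ and $|J|=j$. This sum is therefore $\binom kj p(B)$.

Requiring $\max C\in B$ amounts to counting only those $J$ that contain the first letter of $I$ to appear. For a given $J$, this event has probability $j/k$. Conditioned on it, the waits for the remaining letters of $J$ have the same distribution as before. The restricted sum is therefore $\frac jk\binom kj p(B)$.
\end{proof}

Let $M_k(j)$ be the expected number of relays that reach $k$ with exactly $j$ attackers among their first $k$ holders. Let $M'_k(j)$ be the expected number of these in which $s_k\in A$, and put
\[
e_k(j)=M'_k(j)-\frac jk M_k(j).
\]
Only the two ends of the epoch contribute to $e_k(j)$.

\begin{lemma}[Balance]\label{lem:balance}
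For every adversary,
\[
\sum_{k=2}^K\sum_{j=0}^k\frac{|e_k(j)|}{k-1}\le\mu\beta hKH_K^2 .
\]
\end{lemma}

\begin{proof}
Clearly $e_k(0)=e_k(k)=0$. Fix $0<j<k$, and for a $k$-set $C$ define
\[
w(C)=\sum_{B\subset C,\ |B|=j}\rho(B)\Bigl(\one[\max C\in B]-\frac jk\Bigr).
\]
By Lemma~\ref{lem:view},
\[
e_k(j)=\mu\beta^jh^{k-j}\sum_{C\subseteq[T]}p(C)w(C).
\]
By Lemma~\ref{lem:schedule}, the sum of $p(C)w(C)$ over all $k$-sets $C\subset\Z$ is zero. Also, $w(C)=0$ if $C$ is disjoint from $[T]$. So the sum over $C\subseteq[T]$ is the negative of the sum over the sets that meet both $[T]$ and its complement.

A shape of diameter $d$ has at most $2d$ such translates, and the mean diameter is $KH_{k-1}$. These sets thus have total weight at most $2KH_{k-1}$.

The positive terms of $w(C)$ add up to at most $\binom{k-1}{j-1}\frac{k-j}k$. Its negative terms add up to at most $\binom{k-1}{j}\frac jk$ in absolute value. Both quantities equal $\binom{k-2}{j-1}\frac{k-1}k$, which therefore bounds $|w(C)|$. Since
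\[
\sum_{j=1}^{k-1}\binom{k-2}{j-1}\beta^jh^{k-j}=\beta h(\beta+h)^{k-2}\le\beta h,
\]
we obtain
\[
\sum_j\frac{|e_k(j)|}{k-1}\le 2\mu\beta hK\,\frac{H_{k-1}}k .
\]
Finally, $2\sum_{k=2}^K H_{k-1}/k=2\sum_{a<k\le K}1/(ak)\le H_K^2$.
\end{proof}

\subsection{Immunity}

\begin{theorem}\label{thm:immune}
In the model of Section~\ref{sec:model}, the relay pool is immune. For every adversary,
\[
|\E P_A-\E D_A|\le\mu\beta hKH_K^2 ,
\]
and $|\E P_i-\E D_i|\le\beta\eta\,\E D_i$ for every honest miner $i$.
\end{theorem}

\begin{proof}
Regard a reward as belonging at first to its finder, and as being divided anew each time a holder is added. Suppose a relay reaches $k\ge2$ with $j$ attacking holders. The attackers' share then changes by
\begin{equation}\label{eq:increment}
\frac jk-\frac{j-\one[s_k\in A]}{k-1}=\frac{\one[s_k\in A]-j/k}{k-1}.
\end{equation}
Summing over the relays gives
\[
\E P_A-\E D_A=\sum_{k=2}^K\sum_j\frac{e_k(j)}{k-1},
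\]
and Lemma~\ref{lem:balance} yields the first bound.

All revenue is distributed, so the honest miners' total change is the negative of this quantity. By the last assertion of Lemma~\ref{lem:view}, miner $i$ bears a fraction $q_i/(nh)$ of it. This gives the second bound, and hence (I1).

Lemma~\ref{lem:view} with $k=1$ gives $\E D_A=\mu\beta\sum_t\rho(\{t\})$. If this is zero, then $\rho(B)=0$ for every nonempty $B$. Almost surely no attacker is then a holder, which proves (I2).
\end{proof}

\subsection{Risk}

The adversary can still shorten relays, and so raise the variance. Let $G$ be a geometric variable with $\Pr[G\ge k]=(1-\varepsilon)^{k-1}$, and define
\[
V_K(\varepsilon)=\E\frac1{\min(G,K)}=1-\sum_{k=2}^K\frac{(1-\varepsilon)^{k-1}}{k(k-1)} .
\]
Then $V_K(0)=1/K$, and for $0<\varepsilon<1$,
\[
V_K(\varepsilon)\le\frac1K+\E\frac1G=\frac1K+\frac{\varepsilon\ln(1/\varepsilon)}{1-\varepsilon}.
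\]

\begin{theorem}\label{thm:risk}
In the model of Section~\ref{sec:model}, the risk of the relay pool against every adversary satisfies
\[
v\le V_K(\varepsilon)+2\eta+\frac{K^2(\mu T+1)}{nh}.
\]
\end{theorem}

The last term vanishes for small miners, and the middle one for long epochs.

\begin{proof}
Each $P_i$ is a sum of payments of size at most~1, one for each time that $i$ is a holder. Expand $\sum_{i\notin A}P_i^2$. A cross term requires two distinct script positions that name the same miner. There are $KZ$ positions, where $Z$ is Poisson with mean $\mu T$. The cross terms thus have expectation at most $\E(KZ)^2/n=K^2\mu T(\mu T+1)/n$.

Let $Q$ be the sum of the square terms. A relay that ends with $k$ holders, $j$ of them attackers, contributes $(k-j)/k^2$ to $Q$. We again sum the changes as holders are added. The first holders contribute $\mu hT$ in expectation. For $k\ge2$, the relays counted by $M_k(j)$ contribute the expected change
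\begin{multline*}
\frac{(k-j)M_k(j)}{k^2}-\frac{(k-j-1)M_k(j)+M'_k(j)}{(k-1)^2}\\
=-\frac{(k-j)M_k(j)}{k^2(k-1)}-\frac{e_k(j)}{(k-1)^2}.
\end{multline*}
The first term on the right is never positive, so we may drop it for $j\ge1$. A shape of diameter $d$ has at least $T-d$ translates in $[T]$. Hence Lemma~\ref{lem:view} gives $M_k(0)\ge\mu h^k(T-KH_K)$. Together with Lemma~\ref{lem:balance}, this yields
\begin{align*}
\E Q&\le\mu hT-\sum_{k=2}^K\frac{\mu h^k(T-KH_K)}{k(k-1)}+\mu hKH_K^2\\
&\le\mu hT\bigl(V_K(\varepsilon)+2\eta\bigr).
\end{align*}
Add the cross terms and divide by $\sum_{i\notin A}\E D_i=\mu hT$.
\end{proof}

\subsection{The Pool Game}

Consider a system of $m$ miners of equal power, each working solo or in a relay pool for the epoch. Honest miners are reliable. Difficulty adjustment fixes the total revenue, so the payoff of a set of miners is its expected pay divided by the expected number of blocks published in the system.

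In Eyal's game, pool $a$ has $m_a$ loyal miners. It sends $x_a$ of them to other pools, where they withhold every full proof.

\begin{corollary}\label{cor:game}
In this system, $x_a=0$ is a dominant strategy of Eyal's game. More generally, let a coalition with a fraction $\alpha$ of the power place its miners anywhere and use any reporting strategy, while the others are honest. Then its payoff is at most $\alpha+\eta$, whereas honest mining gives it $\alpha$.
\end{corollary}

\begin{proof}
By (I2), Eyal's infiltrators are paid nothing. The payoff of pool $a$ is therefore $(m_a-x_a)/(m-\sum_b x_b)$. This is nonincreasing in $x_a$, and strictly decreasing whenever anyone else produces blocks.

For the second claim, let $\nu$ be the rate at which one miner finds proofs. Theorem~\ref{thm:immune} applies to each pool, since the adversary can simulate the rest of the system with its own coins. Every honest miner is thus paid at least $(1-\eta)\nu T$ in expectation. At most $m\nu T$ blocks are published in expectation, so the honest miners' payoff is at least $(1-\alpha)(1-\eta)$. When everyone is honest, the theorem with $\beta=0$ gives each miner exactly $1/m$.
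\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now allow any manager in our model. It may plant a proof in many tasks at once, choose its targets adaptively, and base payments on the whole epoch. Honest miners are reliable. We assume only (I2), but we use it exactly. The bounds do not cover pools that tolerate a small payment to coalitions that deliver nothing.

Both proofs limit the number of miners who can be paid. If all payments go to a random set $U$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\sum_i\E P_i^2\ge\Bigl(\sum_i\E P_i\Bigr)^2\Big/\E|U| .
\end{equation}

\subsection{Risk Under Attack}

Call a pool \emph{blockwise} if it runs a separate procedure, with independent coins, for each delivered proof. The procedure sees only that proof's delivery and the answers to its own plantings, and it divides that proof's reward. The relay pool is blockwise.

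\begin{theorem}\label{thm:lower}
Let a pool satisfy \textup{(I2)}, and let each miner be an attacker independently with probability $\varepsilon\in(0,1)$. Include this choice in the expectations defining $v$. There is a strategy against which $v\ge\varepsilon/2$. If the pool is blockwise, then against this strategy
\[
v\ge\frac{\varepsilon\ln(1/\varepsilon)}{1-\varepsilon}.
\]
\end{theorem}

\begin{proof}
An attacker withholds a proof exactly when no attacker has seen it in an earlier step and no other attacker sees it in the current step. A new proof appears in a single task, so $A$ delivers nothing.

For a proof $z$, let $U_z$ be the set of miners who are shown $z$ strictly before the first step in which an attacker is shown it. If there is no such step, $U_z$ contains everyone who is shown $z$. Let $U=\bigcup_zU_z$, a set of honest miners.

We claim that almost surely only members of $U$ are paid. Fix sets $A\subseteq A'$ and consider this strategy for the coalition $A'$. Members of $A$ act as above. A member of $A'\setminus A$ reports a proof exactly when some member of $A$ has been shown it, in the current step or earlier. The coalition $A'$ delivers nothing, so by (I2) it is almost surely paid nothing.

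Run this execution and the original one with the same randomness. They coincide on the event that $A'\cap U=\emptyset$ in the original one, so $P_{A'}=0$ almost surely on that event. There are finitely many pairs $(A,A')$. We may therefore take $A'$ to be the complement of $U$, which proves the claim.

To bound $|U|$, reveal who is an attacker only as needed. In each step, consider each proof that has not been shown to an attacker before. Inspect its current recipients in a fixed order, stopping if two attackers are found. This determines all reports: everyone reports, unless exactly one attacker is found. All other proofs are reported by everyone who receives them.

Each proof causes at most two attackers to be inspected over the epoch, so at most $2\mu T$ attackers are inspected in expectation. A miner inspected for the first time is an attacker with probability $\varepsilon$, independently of the past. The expected number of distinct honest miners inspected is thus at most $2\mu T(1-\varepsilon)/\varepsilon$. They include all of $U$. The honest miners deliver and receive $(1-\varepsilon)\mu T$ in expectation, so~\eqref{eq:cs} gives $v\ge\varepsilon/2$.

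Now let the pool be blockwise. With positive probability the epoch contains a single proof $z$, at any prescribed step and miner. Then $U=U_z$, so the reward of $z$ goes to $U_z$. Both the manager and the adversary treat proofs separately, so this holds almost surely for every proof in every epoch. As payments are nonnegative,
\[
\sum_{i\notin A}P_i^2\ge\sum_{z\text{ delivered}}\frac1{|U_z|}.
\]
Given that the finder of $z$ is honest, each further distinct recipient is an attacker with probability $\varepsilon$. Hence $|U_z|$ is stochastically at most $G$, and $v\ge\E[1/G]$.
\end{proof}

Thus, for small miners and long epochs, the relay pool approaches the optimal blockwise risk as $K$ grows. It does so for every $\varepsilon$ at once.

\subsection{Holding Time}

The \emph{holding time} of a proof is the number of steps from its discovery through its publication. It equals~1 for a proof published immediately.

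\begin{theorem}\label{thm:delay}
Let a pool satisfy \textup{(I2)}. Suppose that, when all miners are honest and reliable, the expected sum of the holding times is at most $\ell\mu T$. Then its risk in that case is at least $1/\ell$.
\end{theorem}

\begin{proof}
In the honest execution, call $(z,t)$ an \emph{exposure} if proof $z$ is in some task at step $t$ and was not published earlier. The expected number of exposures is at most $\ell\mu T$. Call a set of miners \emph{hidden} if no exposure involves exactly one of its members.

Fix a set $A$. Let its members withhold a proof exactly when it is unpublished and no other member is shown it in the same step. This coalition delivers nothing, and so is paid nothing. Its execution coincides with the honest one on the event that $A$ is hidden. There are finitely many sets $A$, so in the honest execution every hidden set is almost surely unpaid.

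Start with the set of all miners. While some exposure involves exactly one remaining miner, remove that miner. Each exposure is used at most once, and the set that remains is hidden. The number of paid miners is therefore at most the number of exposures. Now~\eqref{eq:cs} gives $v\ge1/\ell$.
\end{proof}

In particular, an immune pool that publishes blocks immediately cannot reduce the variance of small miners at all. The relay pool matches the bound up to a factor of about $\ln K$, and a variant removes that factor.

In the \emph{even relay}, the tests take place in consecutive steps, so $t_k=t_1+k-1$. Each holder after the first is paid $1/K$, and the finder receives the rest. This variant does not share the guarantee of Theorem~\ref{thm:risk} under attack.

\begin{proposition}\label{prop:even}
The even relay is immune and holds every proof for at most $K$ steps. When all miners are honest and reliable, its risk is at most $1/K+K/T+K^2(\mu T+1)/n$.
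\end{proposition}

\begin{proof}
Lemma~\ref{lem:view} holds with the same proof, where now $p(C)=1$ for intervals and $p(C)=0$ otherwise. Reaching $k\ge2$ moves $1/K$ from $s_1$ to $s_k$.

Let $B$ be a nonempty set of diameter less than $k$. Exactly one interval of $k$ steps contains $B$ and ends in $B$, and exactly one contains $B$ and starts in $B$. If both lie in $[T]$, they have the same weight~\eqref{eq:view}, so the attackers' gain and loss cancel. If the diameter is $k-1$, they are the same interval and always cancel.

Any remaining term is matched with an interval that crosses an end of the epoch and has exactly one endpoint in $B$. There are at most $k-1$ crossing intervals at each end. For each of them, the weights $\beta^{|B|}h^{k-|B|}$ of the relevant sets $B$ add up to at most $\beta h$. Gains arise at one end and losses at the other, so
\[
|\E P_A-\E D_A|\le\frac{\mu\beta h}K\sum_{k=2}^K(k-1)\le\mu\beta hK .
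\]
Immunity follows as in Theorem~\ref{thm:immune}.

With no missed reports, a relay that starts by step $T-K+1$ has squared payments summing to $1/K$. For any other relay the sum is at most~1. The cross terms are bounded as in Theorem~\ref{thm:risk}.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Expiring Proofs}

In Bitcoin, a held block may be overtaken by another. To model this, let blocks outside the pool be published as an independent Poisson process. Let $\lambda$ be the total rate per step, including the pool's rate $\mu$.

A relay now publishes at step $t_K$, even if that step lies after the epoch. If any other block is published during steps $t_1,\dots,t_K$, the relay stops and pays nothing. Ties between relays are broken at random.

\begin{proposition}\label{prop:expiry}
With expiring proofs as above, every honest miner $i$ of the relay pool satisfies, against every adversary,
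\[
\E P_i\ge\bigl(1-\lambda L(1+\beta H_K)-\beta\eta\bigr)\,\E D_i .
\]
\end{proposition}

\begin{proof}
Add an independent script, as in Lemma~\ref{lem:view}. It survives if no outside block and no scheduled publication of another script falls in $[t_1,t_K]$. Given its schedule, this fails with probability at most $\lambda(t_K-t_1+1)$. So at least $\mu hT(1-\lambda L)$ relays with honest finders survive in expectation.

Define $\rho$ by the same experiment as before. Counting only surviving relays replaces $\rho(B)$ in~\eqref{eq:view} by a number $\rho_C(B)$. The coupling with the experiment remains valid as long as the relay has not been stopped, so
\[
\rho(B)-\lambda\ell(C)\le\rho_C(B)\le\rho(B).
\]
Here $\ell(C)$ is the mean of $t_K-t_1+1$ given that the schedule begins with $C$.

Sum the increments~\eqref{eq:increment} over the surviving relays. With $\rho$ in place of $\rho_C$, the total is at most $\mu\beta hKH_K^2$, by the proof of Lemma~\ref{lem:balance}. Only negative increments can make the true total larger. For a $k$-set $C$, their weighted size is
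\[
\sum_{B\subseteq C\setminus\{\max C\}}\frac{\beta^{|B|}h^{k-|B|}\,|B|}{k(k-1)}\le\frac{\beta h}k .
\]
The sum of $p(C)\ell(C)$ over the $k$-sets $C\subseteq[T]$ is at most $TL$. The correction is thus at most $\mu T\lambda L\beta hH_K$.

Subtract both amounts from $\mu hT(1-\lambda L)$. Survival does not depend on which honest miners are the holders, so miner $i$ receives a fraction $q_i/(nh)$ of the honest total.
\end{proof}

This cost is significant at Internet latencies. With 50\,ms steps, ten-minute blocks and $K=30$, a block is held for about six seconds, and $\lambda L\approx1\%$. The even relay has the same holding time with $K=120$.

A pool could also relay only part of each reward. By Theorem~\ref{thm:immune}, a relay has the same long-run expected payoffs as a payment to the finder. It can thus replace a finder's bonus $b$, and when no reports are missed it lowers the risk from $b^2$ to about $b^2/K$.

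\subsection{Deployment}\label{sec:deploy}

To plant a proof, the manager resends the header and nonce range that contained it, in place of a new task. Tasks must therefore reveal neither their first recipient nor their age. This wastes at most $K-1$ tasks per block. It departs from our model only when two proofs, new or planted, would fall in one task. The number of scripts scheduled at a given step is Poisson with mean at most $\mu K$, so this has probability at most $T(\mu K)^2/(2n)$ in an epoch.

Several limitations remain. Miners must scan prescribed ranges and answer within a step. The manager must be trusted and must keep blocks secret, which excludes pools whose members build their own blocks. Identities with no power cannot take long-run revenue, but they do increase $\varepsilon$, so a manager would still use partial proofs to decide whom to register. Finally, we do not analyze attacks on consensus, such as selfish mining, that might exploit the knowledge that a pool is holding a block.

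\section{Related Work}\label{sec:related}

\subsection{The Block Withholding Attack}

Rosenfeld~\cite{rosenfeld} described the attack as sabotage. Courtois and Bahack~\cite{courtois}, Eyal~\cite{eyal} and Luu et al.~\cite{luu} showed that it is profitable. Alkalay-Houlihan and Shah~\cite{shah} and Wang and Chen~\cite{wang} bounded the waste in the two-pool game. Kwon et al.~\cite{kwon} strengthened the attack with forks, and Doger and Ulukus~\cite{doger} found the optimal attack on pay-per-share pools. These analyses take the pool's payment rule as given.

\subsection{Block Withholding Defense}

Oblivious shares~\cite{rosenfeld} and related designs~\cite{bagruj} keep a miner from recognizing a full proof, and require new consensus rules. Lerner's auditable proof of work~\cite{lerner} lets miners check each other's work while mining. Without a consensus change, the pool has to pay for those audits.

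Bag and Sakurai~\cite{bagsakurai} studied a bonus for the finder. Chen et al.~\cite{chen} proved that no-attack is an equilibrium when the bonus is at least the largest pool's share of the power. Their guarantee concerns profit-seeking attackers of bounded size. Ours also covers saboteurs and needs no bound on size, but it requires synchrony and delayed publication.

The closest earlier idea is Rosenfeld's ``pop quiz''~\cite{rosenfeld}, which tests miners on work with a known solution. Eyal discusses it as a honey pot, and it resembles the ringers of Golle and Mironov~\cite{golle}. Quizzes have been considered weak because they are costly and can be recognized~\cite{lerner}. We take the test from this work. What we add is a payment rule and a schedule under which recognizing a repeated test is of no value.

\subsection{Probabilistic Tools}

Dividing a reward equally up to the first failure is related to Haldane's unbiased estimator for inverse sampling~\cite{haldane}. Our schedule is a discrete version of the Yule process, and Lemma~\ref{lem:schedule} adapts the classical description of its birth times as order statistics~\cite{neuts}.

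\section{Conclusion}\label{sec:conclusion}

The miner's dilemma arises because a pool cannot tell which of its members withhold blocks. With synchronous steps, a trusted manager who can reissue work, and proofs that do not expire, the pool does not need to tell. By having each block found again on a suitable schedule, it pays every coalition for what it delivers in the long run. Its variance is close to the least that an immune pool can offer.

The price is a delay in publication, and for immune pools this price cannot be avoided. It remains open how short the delay can be if a small loss is tolerated, and whether a relay can work without a trusted manager.

\begin{thebibliography}{99}
\bibitem{shah} C. Alkalay-Houlihan and N. Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. In \emph{AAAI}, 2019.
\bibitem{bagruj} S. Bag, S. Ruj, and K. Sakurai. Bitcoin block withholding attack: Analysis and mitigation. \emph{IEEE Trans. Inf. Forensics Security}, 12(8):1967--1978, 2017.
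\bibitem{bagsakurai} S. Bag and K. Sakurai. Yet another note on block withholding attack on Bitcoin mining pools. In \emph{Information Security}, pages 167--180, 2016.
\bibitem{chen} Z. Chen, B. Li, X. Shan, X. Sun, and J. Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020.
\bibitem{courtois} N. T. Courtois and L. Bahack. On subversive miner strategies and block withholding attack in Bitcoin digital currency. arXiv:1402.1718, 2014.
\bibitem{doger} M. Doger and S. Ulukus. All-out attack: Optimal block withholding under pay-per-share scheme. arXiv:2607.01209, 2026.
\bibitem{eyal} I. Eyal. The miner's dilemma. In \emph{IEEE Symposium on Security and Privacy}, pages 89--103, 2015. arXiv:1411.7099.
\bibitem{golle} P. Golle and I. Mironov. Uncheatable distributed computations. In \emph{CT-RSA}, 2001.
\bibitem{haldane} J. B. S. Haldane. On a method of estimating frequencies. \emph{Biometrika}, 33:222--225, 1945.
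\bibitem{kwon} Y. Kwon, D. Kim, Y. Son, E. Vasserman, and Y. Kim. Be selfish and avoid dilemmas: Fork after withholding (FAW) attacks on Bitcoin. In \emph{ACM CCS}, 2017.
\bibitem{last} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{lerner} S. D. Lerner. APoW: Auditable proof-of-work against block withholding attacks. arXiv:2601.02496, 2026.
\bibitem{luke} Luke-Jr. Defeating the block withholding attack. Bitcoin development mailing list, June 2012.
\bibitem{luu} L. Luu, R. Saha, I. Parameshwaran, P. Saxena, and A. Hobor. On power splitting games in distributed computation: The case of Bitcoin pooled mining. In \emph{IEEE CSF}, pages 397--411, 2015.
\bibitem{nakamoto} S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system, 2008.
\bibitem{neuts} M. F. Neuts and S. I. Resnick. On the times of births in a linear birthprocess. \emph{J. Austral. Math. Soc.}, 12, 1971.
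\bibitem{rosenfeld} M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
\bibitem{wang} Q. Wang and Y. Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. In \emph{AAMAS}, 2021. arXiv:2101.11855.
\end{thebibliography}

\end{document}
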